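# CUMULATIVE WEIGHTING OPTIMIZATION: A SHARP STABILITY CONDITION FOR THE NOISY CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based methods for global optimization repeatedly update a probability measure on the solution space. Cumulative Weighting Optimization (CWO) does so by applying a strictly concave weighting function $w$ to tail probabilities. For a deterministic objective with finitely many maximizers, Lin and Marcus proved that the optimal measures form a compact, asymptotically stable set. We let each solution have an arbitrary outcome distribution, and call a measure optimal if no solution has above-average expected weight against it. Under a finiteness assumption extending theirs, the stability theorem holds for all such problems if and only if $w'$ is strictly convex. In that case we identify the basin of attraction and the limit. For smooth $w$ with $w'''>0$, the rate is either exponential or exactly of order $1/t$. If the condition fails, there is a three-solution problem on which no nonconstant, fully supported trajectory converges. On finite spaces, a sampled algorithm with as few as three evaluations per iteration converges almost surely to an optimal measure for its finite-sample weighting function.

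## 1 INTRODUCTION

In many optimization problems the objective is observed only through a simulation or an experiment. Two evaluations of one solution then differ, and the shape of the noise may depend on the solution. One remedy is to average a growing number of evaluations, as in Hu et al. (2008). A cheaper one is to rank single evaluations as if they were exact. Random outcomes need not be ordered transitively, however, so it is unclear when the resulting search converges.

We answer this question for the Cumulative Weighting Optimization (CWO) dynamics of Lin and Marcus (2013). Their main result concerns a deterministic objective on a countable space with finitely many maximizers. It states that, for every strictly concave weighting function $w$, the optimal measures form a compact, asymptotically stable set. Lin and Marcus (2016) develop the method further, to our knowledge still for deterministic objectives.

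We extend the theorem to arbitrary outcome distributions, using a rank-based notion of optimality and a finiteness assumption that both extend theirs. Strict concavity remains sufficient when one solution stochastically dominates the others. For the theorem to hold on all problems, it is necessary and sufficient that $w'$ be strictly convex. The weighting function used in the experiments of Lin and Marcus fails this test. So does the mean dynamics of the cross-entropy (CE) method with two or more elite samples.

Several earlier results are close to ours. The dynamics are an instance of the information-geometric flow of Ollivier et al. (2017), who also allow noise. Bayraktar and Zhang (2016, Remark 3.4) show that smooth convex rank rewards give a monotone game on absolutely continuous laws. Relative entropy is the standard Lyapunov function for replicator dynamics in monotone games (see Hofbauer and Sandholm 2009). Our sufficiency proof combines these two ideas, in a quantitative form that allows atoms and nonunique optima. Laslier and Laslier (2017) show, for an urn driven by a fixed tournament, that comparing three alternatives gives convergence while comparing two may not. The main new step here is the converse, which assumes no additional smoothness and makes the condition exact.

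The paper proceeds as follows. Section 2 states the problem. Section 3 introduces weighting functions and optimal measures. Section 4 proves convergence, rates and the converse, and ends with the main result, Theorem 9. Section 5 gives examples and a sampled algorithm.

## 2 PROBLEM

Let $\mathcal X$ be a measurable space whose points are measurable, for example a countable set or a Polish space. A *problem* is a family $(\nu_i)_{i\in\mathcal X}$ of probability laws on $\mathbb R$, measurable in $i$. Evaluating solution $i$ returns an independent outcome with law $\nu_i$, and larger outcomes are better. A deterministic objective $H$ corresponds to $\nu_i=\delta_{H(i)}$.

Let $\mathcal P$ be the set of probability measures on $\mathcal X$. For $x\in\mathcal P$, write $x_j=x(\{j\})$ and $\nu_x=\int\nu_i\,x(di)$. Distances and limits in $\mathcal P$ refer to the total variation norm $\|x-x'\|=|x-x'|(\mathcal X)$. We write $d_\infty(\nu,\eta)$ for the uniform distance between the distribution functions of two laws.

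The *rank* of an outcome $y$ relative to $\nu$ is
$$R_\nu(y,s)=\nu((y,\infty))+s\,\nu(\{y\}),$$
where $s$ is uniform on $[0,1]$ and breaks ties. Small ranks are good.

The following convention removes atoms from our calculations. Given finitely many laws, reverse the real line and replace each point that is an atom of one of them by an interval, with summable lengths. Let each law spread its mass at that point uniformly over the interval. Every mixture $\nu$ of these laws then has a continuous distribution function $G_\nu$, which is linear in $\nu$ and represents $R_\nu$. In particular, $G_\nu$ is uniform under $dG_\nu$, and $\sup|G_\nu-G_\eta|=d_\infty(\nu,\eta)$. We abbreviate $G_{\nu_x}$ to $G_x$.

If $d_\infty(\nu,\eta)=r>0$, then
$$\int \mathbf 1\{|G_\nu-G_\eta|\ge r/2\}\,dG_\eta\ \ge\ r/2. \tag{1}$$
Indeed, the supremum is attained at some $\theta$. If $G_\nu(\theta)=G_\eta(\theta)+r$, use the set on which $G_\eta(\theta)<G_\eta\le G_\eta(\theta)+r/2$. The other sign is symmetric.

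## 3 PROBABILITY WEIGHTING FUNCTIONS

We use the same class of weighting functions as Lin and Marcus (2013).

**Definition 1** A function $w:[0,1]\to[0,1]$ is an *optimal-seeking weighting function* if it is increasing, Lipschitz and strictly concave, with $w(0)=0$ and $w(1)=1$.

**Assumption 1** Throughout, $w$ is optimal-seeking.

Let $g$ be the right derivative of $w$, with the left derivative used at $1$, and put $L=g(0)$. Then $g$ is strictly decreasing, $0\le g\le L$, and $\int_0^1g=1$.

**Definition 2** We call $w$ *prudent* if $g$ is strictly convex on $(0,1)$.

The name is borrowed from the corresponding property of utility functions (Kimball 1990). For prudent $w$, the function $g$ is absolutely continuous on $[0,1]$.

The expected weight of an outcome with law $\eta$, ranked against $\nu$, is
$$A(\eta,\nu)=\iint g(R_\nu(y,s))\,ds\,\eta(dy)=\int g(G_\nu)\,dG_\eta .$$
It is linear in $\eta$, and $A(\nu,\nu)=1$. The *score* of solution $i$ against $x$ is $f_i(x)=A(\nu_i,\nu_x)$, so $\int f_i(x)\,x(di)=1$. If $g$ has modulus of continuity $\omega$, then
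$$\sup_i|f_i(x)-f_i(x')|\le\omega\big(d_\infty(\nu_x,\nu_{x'})\big). \tag{2}$$

**Definition 3** The set of *optimal measures* is
$$\mathcal E=\{p\in\mathcal P: f_i(p)\le1\text{ for all }i\in\mathcal X\}.$$

For example, let $w(u)=1-(1-u)^N$. Then $p$ is optimal if no solution beats the best of $N-1$ independent draws from $\nu_p$ with probability above $1/N$. Cai and Zheng (2026) use this equilibrium notion for more general preferences.

**Definition 4** A problem is *regular* if there are $p\in\mathcal E$, a finite set $F$ and $\delta>0$ such that $f_i(p)\le1-\delta$ for all $i\notin F$.

For prudent $w$, every problem with finite $\mathcal X$ is regular. The scores are continuous by (2), so Kakutani's fixed point theorem gives a $p$ supported on the maximizers of $f_i(p)$, and we take $F=\mathcal X$.

The problems of Lin and Marcus are also regular. For a deterministic objective with a finite, nonempty set of maximizers, Theorem 2 below shows that $\mathcal E$ consists of the measures on that set. Every other solution has score $g(1)<1$ against them.

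## 4 RANDOM OUTCOMES

The CWO equation for random outcomes is
$$\dot x(t)(di)=\big(f_i(x(t))-1\big)\,x(t)(di). \tag{3}$$
When solutions and outcomes are discrete, it reads
$$\dot x_i=\sum_{y:\,\nu_x(\{y\})>0}\frac{x_i\nu_i(\{y\})}{\nu_x(\{y\})}\Big(w\big(\nu_x([y,\infty))\big)-w\big(\nu_x((y,\infty))\big)\Big)-x_i .$$
For a deterministic objective, this is Equation (5) of Lin and Marcus (2013) with proportional sharing among tied solutions. We begin with well-posedness.

**Theorem 1** For every $x(0)\in\mathcal P$, Equation (3) has a unique solution in $\mathcal P$ for $t\ge0$. It satisfies
$$x(t)(di)=\exp\Big(\int_0^t\big(f_i(x(s))-1\big)ds\Big)\,x(0)(di). \tag{4}$$

*Proof.* Let $T(x)(di)=f_i(x)x(di)$, so that $T$ maps $\mathcal P$ into itself. Extend $g$ by its endpoint values outside $[0,1]$, and let $r=d_\infty(\nu_x,\nu_{x'})\le\|x-x'\|/2$. Then
$$\int|f_i(x)-f_i(x')|\,x(di)\le\int|g(G_x)-g(G_{x'})|\,dG_x\le\int_0^1\big(g(u-r)-g(u+r)\big)du\le2Lr .$$
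Hence $\|T(x)-T(x')\|\le2L\|x-x'\|$. Picard iteration for
$$x(t)=e^{-t}x(0)+\int_0^te^{s-t}T(x(s))\,ds$$
stays in $\mathcal P$ and gives a unique global solution. Both sides of (4) solve the same linear integral equation with bounded coefficient $f_i(x(t))-1$, so they agree by Gronwall's inequality. ∎

We first treat the case in which one solution is unambiguously best. Call a solution with law $\nu^*$ *dominant* if $\nu^*((y,\infty))\ge\nu_i((y,\infty))$ for all $i$ and $y$.

**Theorem 2** Suppose that the set $\mathcal X^*$ of dominant solutions is nonempty. Then $\mathcal E=\{p:p(\mathcal X^*)=1\}$, and $\operatorname{dist}(x(t),\mathcal E)$ is nonincreasing. If $x(0)(\mathcal X^*)>0$, then $x(t)$ converges to $x(0)$ conditioned on $\mathcal X^*$.

*Proof.* Put $f_*(x)=A(\nu^*,\nu_x)$. Since $G_{\nu_i}\le G_{\nu^*}$ and $g(G_x)$ is nonincreasing, we have $f_i(x)\le f_*(x)$. If $x(\mathcal X^*)=1$, then $f_*(x)=1$. If $x(\mathcal X^*)<1$, comparing tails at rational points shows that $\nu_x\ne\nu^*$. In that case (1) gives
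$$f_*(x)-1=\int\big(g(G_x)-g(G_{\nu^*})\big)\,dG_{\nu^*}>0 .$$
This identifies $\mathcal E$. It also shows that $\operatorname{dist}(x(t),\mathcal E)=2(1-x(t)(\mathcal X^*))$ is nonincreasing.

Let $x(0)(\mathcal X^*)>0$. By (4), $x(t)$ is the normalization of $\exp(-\int_0^t(f_*-f_i)\,ds)\,x(0)(di)$. This density is nonincreasing in $t$ and equals $1$ on $\mathcal X^*$. By dominated convergence, $x(t)$ has a limit $p$ with $p(\mathcal X^*)>0$. Since $T$ is continuous, $p$ is a rest point, so $f_*(p)=1$ and $p(\mathcal X^*)=1$. The conditional law on $\mathcal X^*$ does not change with time. ∎

Without a dominant solution, the order of the scores may depend on $x$. The next lemma is the substitute for a fixed order. It is a quantitative form of the inequality of Bayraktar and Zhang (2016).

**Lemma 3** Let $w$ be prudent, and put $D(v,u)=g(v)-g(u)-g'(u)(v-u)$. For all laws $\nu$ and $\eta$,
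$$J(\nu,\eta):=A(\eta,\nu)+A(\nu,\eta)-2=\int D(G_\nu,G_\eta)\,dG_\eta\ge0. \tag{5}$$
For each $r>0$, the infimum of $J(\nu,\eta)$ over pairs with $d_\infty(\nu,\eta)\ge r$ is positive.

*Proof.* We have $A(\eta,\nu)-1=\int(g(G_\nu)-g(G_\eta))\,dG_\eta$. Since $G_\nu-G_\eta$ vanishes at both ends of the line, integration by parts gives
$$A(\nu,\eta)-1=\int g(G_\eta)\,d(G_\nu-G_\eta)=-\int g'(G_\eta)(G_\nu-G_\eta)\,dG_\eta .$$
Adding the two formulas proves the identity. By convexity,
$$D(v,u)\ge g(u)+g(v)-2g\big((u+v)/2\big)\ge0 .$$
The middle expression has a positive minimum on $\{|u-v|\ge r/2\}$, and (1) completes the proof. ∎

Write $\mathrm{KL}(p\|x)=\int\log(dp/dx)\,dp$, with value $\infty$ unless $p\ll x$. Pinsker's inequality states that $\|p-x\|^2\le2\,\mathrm{KL}(p\|x)$. The next theorem does not require regularity.

**Theorem 4** Let $w$ be prudent and $\mathcal E\ne\emptyset$.

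1) There is a law $\nu^*$ such that $\mathcal E=\{p:\nu_p=\nu^*\}$. The function $\Gamma(x)=A(\nu^*,\nu_x)-1$ is zero on $\mathcal E$ and positive elsewhere.

2) If $p\in\mathcal E$ and $\mathrm{KL}(p\|x(0))<\infty$, then
$$\mathrm{KL}(p\|x(t))=\mathrm{KL}(p\|x(0))-\int_0^t\Gamma(x(s))\,ds, \tag{6}$$
and $d_\infty(\nu_{x(t)},\nu^*)\to0$.

*Proof.* Fix $p\in\mathcal E$ and set $\nu^*=\nu_p$. By (5),
$$\Gamma(x)=J(\nu_x,\nu^*)+\int\big(1-f_i(p)\big)\,x(di), \tag{7}$$
and both terms are nonnegative. If $x\in\mathcal E$, then $\Gamma(x)=\int f_i(x)\,p(di)-1\le0$, so $\nu_x=\nu^*$ by Lemma 3. Conversely, the scores depend on $x$ only through $\nu_x$. The first claim follows.

Taking the logarithm of the density in (4) and integrating against $p$ gives (6). Thus $\int_0^\infty\Gamma(x(t))\,dt<\infty$. Since $\|\dot x\|\le2$, the function $d_\infty(\nu_{x(t)},\nu^*)$ is $1$-Lipschitz in $t$. If it exceeded some $2r>0$ at arbitrarily large times, it would exceed $r$ on infinitely many disjoint intervals of length $r$. By (7) and Lemma 3, the integral would then diverge. ∎

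For regular problems we can pass from the outcome law to the measure itself.

**Definition 5** Let $\mathcal O=\{x\in\mathcal P:p\ll x\text{ for some }p\in\mathcal E\}$.

**Theorem 5** Let $w$ be prudent and the problem regular.

1) $\mathcal E$ is a compact polytope of measures on $F$, and $\mathcal O$ is an open set containing it.

2) If $x(0)\in\mathcal O$, then $x(t)$ converges to the unique minimizer $p$ of $\mathrm{KL}(\cdot\|x(0))$ on $\mathcal E$. Every $p'\in\mathcal E$ with $p'\ll x(0)$ satisfies $p'\ll p$.

3) If $x(0)\notin\mathcal O$, then $x(t)$ stays a positive distance away from $\mathcal E$.

*Proof.* All optimal measures induce the same scores. These are at most $1$ and average to $1$, so every optimal measure is carried by $F$. By Theorem 4, $\mathcal E$ is the intersection of the simplex on $F$ with an affine subspace. For finitely supported $p$, the condition $p\ll x$ is open in $x$. This proves the first claim. The third follows because (4) makes the complement of $\mathcal O$ invariant.

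Let $x(0)\in\mathcal O$. By Theorem 4 and (2), eventually $f_i(x(t))\le1-\delta/2$ for all $i\notin F$, so the mass outside $F$ tends to zero. Some sequence $x(t_n)$ with $t_n\to\infty$ therefore converges to a measure $p$ on $F$. We have $\nu_p=\nu^*$, $p\ll x(0)$ and $\mathrm{KL}(p\|x(t_n))\to0$. By (6) and Pinsker's inequality, $x(t)\to p$.

Now let $p'\in\mathcal E$ with $p'\ll x(0)$. The integral in (6) is the same for $p$ and $p'$, so
$$\mathrm{KL}(p'\|x(0))-\mathrm{KL}(p\|x(0))=\lim_{t\to\infty}\big(\mathrm{KL}(p'\|x(t))-\mathrm{KL}(p\|x(t))\big)=\mathrm{KL}(p'\|p).$$
The right side is therefore finite, and it is positive unless $p'=p$. ∎

The limit is thus an information projection in the sense of Csiszár (1975). We next determine the speed of convergence. A related split between geometric and sublinear rates is known for mirror methods near a solution that satisfies a second-order condition (Azizian et al. 2024). Here the optimum need not be isolated.

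**Theorem 6** In the setting of Theorem 5, suppose that $g$ is Lipschitz on $[0,1]$ and is $C^2$ with $g''>0$ on $(0,1)$. Let $x(0)\in\mathcal O$, let $p$ be the limit, and put
$$\mathcal N=\{j: x_j(0)>0,\ p_j=0,\ f_j(p)=1\}.$$
There are constants $c,C>0$, depending on $w$, the problem and $x(0)$, such that:

1) if $\mathcal N=\emptyset$, then $\|x(t)-p\|\le Ce^{-ct}$ for $t\ge0$;

2) if $\mathcal N\ne\emptyset$, then $c/t\le\|x(t)-p\|\le C/t$ for $t\ge1$.

*Proof.* It suffices to consider large $t$. Constants may change from line to line. Let $S$ be the support of $p$, and let $Q=\mathcal X\setminus(S\cup\mathcal N)$. After deleting the $x(0)$-null points of $F$ and decreasing $\delta$, we have $f_i(p)\le1-\delta$ on $Q$. By Theorem 5, all remaining optimal measures are carried by $S$. Write
$$x=x(t),\quad\rho=\|x-p\|,\quad m=x(\mathcal N),\quad q=x(Q),\quad J=J(\nu_x,\nu^*).$$
By (2), $|f_i(x)-f_i(p)|\le C\rho$. Since $\rho\to0$,
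$$q\le Ce^{-ct},\qquad|\dot m|\le C\rho m. \tag{8}$$
For $p'\in\mathcal E$, set
$$U_{p'}=\sum_{j\in S}\Big(p'_j\log\frac{p'_j}{x_j}-p'_j+x_j\Big)=\mathrm{KL}(p'\|x)-m-q .$$
For $x$ and $p'$ near $p$, this is comparable to $\sum_{j\in S}(x_j-p'_j)^2$. With $U=U_p$, it follows that $\rho$ is comparable to $\sqrt U+m+q$.

We claim that
$$J\ge c\rho^2-q^2. \tag{9}$$
The function $k(u)=\min\{1,\inf_{v\ne u}D(v,u)/(v-u)^2\}$ is positive on $(0,1)$. Define $|Z|_k^2=\int k(G_p)Z^2\,dG_p$. By (5), $|G_x-G_p|_k^2\le J$. By (1), $|G_{x'}-G_p|_k=0$ exactly when $x'\in\mathcal E$.

We use the bound of Hoffman (1952): if an affine map $\Lambda$ between Euclidean spaces has a zero in a polytope $\Delta$, then $\operatorname{dist}(z,\Delta\cap\Lambda^{-1}(0))\le C|\Lambda z|$ for all $z\in\Delta$. Apply it to $x'\mapsto G_{x'}-G_p$ on the simplex over the finite set $S\cup\mathcal N$. Taking $x'$ to be $x$ conditioned on that set, for which $\|x-x'\|=2q$, we obtain
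$$\operatorname{dist}(x,\mathcal E)\le C(\sqrt J+q).$$
Let $p'\in\mathcal E$ be nearest to $x$, so that $\|p'-p\|\le2\rho$. Theorem 5, applied from time $t$, gives $\mathrm{KL}(p\|x)\le\mathrm{KL}(p'\|x)$. Hence $U\le U_{p'}\le C\|x-p'\|^2$. Also $m+q\le\|x-p'\|$. Thus $\rho\le C\operatorname{dist}(x,\mathcal E)$, and (9) follows.

Equations (3), (6), (7) and (9) now give
$$\dot U=-J-\int_{\mathcal N\cup Q}\big(f_i(x)-f_i(p)\big)x(di)\le-c\rho^2+q^2+C\rho(m+q)\le-cU+C(m+q)^2. \tag{10}$$
If $\mathcal N$ is empty, (8) and (10) prove the first claim.

Otherwise $m>0$. Let $V=\mathrm{KL}(p\|x)=U+m+q\le C\rho$. By (7) and (9),
$$\dot V\le-J-\delta q\le-c\rho^2\le-cV^2,$$
so $m\le V\le C/t$. By (8), $\dot m/m\to0$, and hence $q/m\to0$. Then (10) yields $(U/m^2)'\le-cU/m^2+C$, so $U/m^2$ is bounded and $\rho$ is comparable to $m$. Finally, (8) gives $\dot m\ge-Cm^2$, so $m\ge c/t$. ∎

We turn to the converse. The plan is to perturb the uniform law in three directions. Non-convexity of $g$ will push trajectories away from the optimal measure. Rapid oscillation of the perturbations will make the three solutions beat one another in a cycle, which excludes optimal measures on the boundary.

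Let $\sigma=-dg$. This is a finite positive measure on $(0,1)$ that charges every open subinterval. A *test function* is a smooth function with compact support in $(0,1)$, and $\mathrm i$ is the imaginary unit.

**Lemma 7** If $g$ is not convex on $(0,1)$, there is a complex test function $\Phi$ with $\int\Phi\,d\sigma=0$ such that
$$a=-\int\Phi'\,\overline\Phi\,d\sigma,\qquad b=-\int\Phi'\,\Phi\,d\sigma$$
satisfy $\operatorname{Re}a>0$ and $-\operatorname{Im}a>2(\operatorname{Re}a+|b|)$.

*Proof.* For a real test function $\psi$, put $\ell(\psi)=-\frac12\int\psi'\,d\sigma=-\frac12\int g\psi''\,du$. Let $\chi$ and $\varphi$ be nonzero, nonnegative test functions with disjoint supports and $\int\varphi\,d\sigma=1$. For an integer $n\ge1$, set
$$c_n=\int\chi e^{\mathrm inu}d\sigma,\qquad\Phi=\chi e^{\mathrm inu}-c_n\varphi .$$
Then $\int\Phi\,d\sigma=0$. Let $\mu=\chi^2\sigma$, let $m>0$ be its total mass, and put $\mu_n=\int e^{2\mathrm inu}d\mu$. The sequence $c_n$ is bounded, and direct calculation gives
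$$a=\ell(\chi^2)+|c_n|^2\ell(\varphi^2)-\mathrm inm,\qquad|b|\le n|\mu_n|+O(1).$$
It therefore suffices to choose $\chi$ and $\varphi$ so that $\operatorname{Re}a>0$ and $|\mu_n|\le m/3$ for infinitely many $n$.

We use Wiener's lemma (see Katznelson 2004). For a finite positive measure on an interval of length less than $2\pi$, it states that the Cesàro means of the squared moduli of the Fourier coefficients converge to the sum of the squared masses of the atoms.

Suppose first that $g$ is continuous. Since it is not convex, $\ell(\psi)>0$ for some test function $\psi\ge0$. Take a test function $\eta\ge0$ equal to $1$ on the support of $\psi$, and let $\chi=\eta\sqrt{\psi+\tau}$. For small $\tau>0$ we have $\ell(\chi^2)=\ell(\psi)+\tau\ell(\eta^2)>0$. Choose any admissible $\varphi$. Since $\sigma$ has no atoms, Wiener's lemma gives a subsequence along which $|c_n|^2+|\mu_n|^2\to0$. This settles the continuous case.

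Suppose next that $g$ jumps at $u_0\in(0,1)$. Choose nonnegative test functions $\varphi,\chi_1,\dots,\chi_{16}$ with disjoint supports avoiding $u_0$, such that $\int\varphi\,d\sigma=\int\chi_k^2\,d\sigma=1$. Take a smooth, compactly supported $\eta\ge0$ on $\mathbb R$ with $\eta(0)\eta'(0)=-1$. For small $\tau>0$, put
$$\chi_0(u)=\tau^{1/4}\eta\big((u-u_0)/\tau\big),\qquad\chi=\chi_0+\chi_1+\dots+\chi_{16}.$$
By dominated convergence, $\tau^{1/2}\ell(\chi_0^2)\to\sigma(\{u_0\})>0$ as $\tau\to0$. Thus $\ell(\chi^2)\to\infty$, while $c_n$ stays bounded uniformly in $n$ and $\tau$. Fix $\tau$ so small that $\operatorname{Re}a>0$ for every $n$ and $\int\chi_0^2\,d\sigma\le1$. Every atom of $\mu$ has mass at most $1$, and $m\ge16$. The squared masses of the atoms therefore sum to at most $m\le m^2/16$. Wiener's lemma gives $\liminf_n|\mu_n|\le m/4$. ∎

**Theorem 8** If $w$ is not prudent, there is a problem with three solutions and bounded outcomes such that $\mathcal E$ is a single point $p$, and no trajectory with fully supported $x(0)\ne p$ converges.

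*Proof.* Index the solutions by $j\in\{0,1,2\}$ modulo $3$. In both constructions below the scores are continuous. The limit of a convergent, fully supported trajectory must then lie in $\mathcal E$, because a limiting score above $1$ would make a coordinate grow exponentially.

*Case 1: $g$ is convex but not strictly convex.* Then $g$ is affine with negative slope on some $[u_1,u_2]\subset(0,1)$. Let $D_0,D_1,D_2$ be the classical nontransitive dice, uniform on $\{2,4,9\}$, $\{3,5,7\}$ and $\{1,6,8\}$. Each $D_{j+1}$ beats $D_j$ with probability $5/9$. Set
$$\nu_j=u_1\delta_{10}+(u_2-u_1)D_j+(1-u_2)\delta_0 .$$
The mean rank of $D_j$ against $\sum_kx_kD_k$ is $\frac12+\frac1{18}(x_{j+1}-x_{j-1})$. Hence $f_j(x)=1+c(x_{j-1}-x_{j+1})$ for some $c>0$, and the barycenter is the only optimal measure. The product $x_0x_1x_2$ is conserved by (3) and is maximal only at the barycenter. No other trajectory can converge to it.

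*Case 2: $g$ is not convex.* Take $\Phi,a,b$ from Lemma 7, and put
$$\zeta=e^{2\pi\mathrm i/3},\quad z=\sum_jx_j\zeta^j,\quad Z_j=\operatorname{Re}(\zeta^j\Phi),\quad Z_x=\operatorname{Re}(z\Phi).$$
For small $\varepsilon>0$, let solution $j$ return $-\Theta$, where $\Theta$ has distribution function $\theta+\varepsilon Z_j(\theta)$ on $[0,1]$. Then $G_x(\theta)=\theta+\varepsilon Z_x(\theta)$. A change of variables and an integration by parts give
$$f_j(x)=\int_0^1g(G_x)\,d\theta+\varepsilon\int Z_j\circ G_x^{-1}\,d\sigma .$$
The last integral is smooth in $(x,\varepsilon)$ and vanishes at $\varepsilon=0$. It therefore equals $\varepsilon h_j(x,\varepsilon)$ with $h_j$ smooth, and
$$f_j(x)-1=\varepsilon^2\Big(h_j-\sum_kx_kh_k\Big).$$
Since $G_x^{-1}(u)=u-\varepsilon Z_x(u)+O(\varepsilon^2)$,
$$h_j(x,0)=-\int Z_j'Z_x\,d\sigma=\tfrac12\operatorname{Re}\big(\zeta^j(a\bar z+bz)\big). \tag{11}$$

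Consider the edge of the simplex joining solutions $j$ and $j+1$. Evaluating (11) at $z=\zeta^j$ and $z=\zeta^{j+1}$ shows that, on the whole edge,
$$h_{j+1}(x,0)-h_j(x,0)\ge\tfrac{\sqrt3}{4}\big(-\operatorname{Im}a-\sqrt3\operatorname{Re}a-2|b|\big)>0 .$$
Positivity persists for small $\varepsilon$, so no point of this edge with $x_j>0$ is optimal. These three half-open edges cover the boundary.

An interior point is optimal exactly when $(h_1-h_0,h_2-h_1)$ vanishes there. At $\varepsilon=0$ this map is affine and vanishes at the barycenter. It is invertible because $|a|>|b|$. For small $\varepsilon$ it is $C^1$-close to that affine map, and hence injective on the simplex. By the implicit function theorem it has a zero $p$ near the barycenter. Thus $\mathcal E=\{p\}$.

Rescale time by $\varepsilon^2$. By (11), the linearization at the barycenter for $\varepsilon=0$ is
$$\dot z=\tfrac14(\bar az+\bar b\bar z).$$
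As a real planar system, it has trace $\frac12\operatorname{Re}a>0$ and determinant $(|a|^2-|b|^2)/16>0$. For small $\varepsilon$, both eigenvalues at $p$ therefore have positive real part, and no other trajectory converges to $p$. ∎

**Definition 6** The set $\mathcal E$ is *Lyapunov stable* if $\sup_{t\ge0}\operatorname{dist}(x(t),\mathcal E)\to0$ as $\operatorname{dist}(x(0),\mathcal E)\to0$. It is *asymptotically stable* if, in addition, $\operatorname{dist}(x(t),\mathcal E)\to0$ as $t\to\infty$ whenever $\operatorname{dist}(x(0),\mathcal E)$ is small enough.

We can now state the main result.

**Theorem 9** For an optimal-seeking weighting function $w$, the following are equivalent:

1) $w$ is prudent;

2) for every regular problem, $\mathcal E$ is compact and asymptotically stable;

3) for every problem with finitely many solutions, every trajectory of (3) converges.

When these hold, the basin of attraction in 2) is exactly $\mathcal O$. Whether or not they hold, $\mathcal E$ is asymptotically stable for every problem with a dominant solution, and is then compact if $\mathcal X^*$ is finite.

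*Proof.* Let $w$ be prudent and the problem regular. Theorem 5 gives compactness, local attraction and the basin. For Lyapunov stability, consider initial points with $\operatorname{dist}(x^n(0),\mathcal E)\to0$. Every subsequence has a further subsequence converging to some $p\in\mathcal E$. Along it $\mathrm{KL}(p\|x^n(0))\to0$, since $p$ has finite support. By (6) and Pinsker's inequality,
$$\sup_{t\ge0}\|x^n(t)-p\|^2\le2\,\mathrm{KL}(p\|x^n(0))\to0 .$$
This proves 2). For 3), restrict the problem to the support of $x(0)$ and apply Theorem 5.

If $w$ is not prudent, the problem of Theorem 8 is regular and violates both 2) and 3). The last assertion follows from Theorem 2. ∎

The last assertion contains the stability theorem of Lin and Marcus (2013). They allow any rule for sharing weight among tied solutions. Under each such rule the mass $y$ of the maximizers obeys $\dot y=w(y)-y$, so the distance to $\mathcal E$ is the same as for (3).

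## 5 EXAMPLES AND A SAMPLED ALGORITHM

The functions $1-(1-u)^\alpha$ with $\alpha>2$ and $(1-e^{-\alpha u})/(1-e^{-\alpha})$ with $\alpha>0$ are prudent. The weighting function in Equation (7) of Lin and Marcus (2013) has derivative proportional to $1/(1+e^{\alpha(10u-1)})$ with $\alpha>0$. This is strictly concave on $(0,1/10)$, so Theorem 8 applies to it.

For an explicit problem, let $w(u)=1-(1-u)^3$. Solution 1 always returns $0$. Solution 2 returns $1$ with probability $r$ and $-1$ otherwise, so $f_2(\delta_1)=3r$. Start from a fully supported measure.

- For $r<1/3$, convergence to $\delta_1$ is exponential by Theorem 6.
- For $r=1/3$, Equation (3) becomes $\dot x_2=-x_2^2(1-x_2)/3$, so $x_2(t)\sim3/t$. Both cases of Theorem 6 therefore occur.
- For $r=2/5$, we have $f_2(\delta_1)=1.2$ and $f_1(\delta_2)=1.08$. The optimal measure is mixed, and it does not maximize the mean outcome.

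We now pass to finite samples. Let $\mathcal X=\{1,\dots,M\}$, and fix rank weights $\pi_1\ge\dots\ge\pi_N\ge0$ that sum to $1$ and are not all equal.

**Algorithm 1: CWO with one noisy evaluation per candidate**

1. **Initialization:** Let $x^0$ be the uniform measure $\mathsf u$. Choose nonincreasing steps $0<\gamma_k\le1/(3NM)$, and set $\lambda_k=3NM\gamma_k$.
2. **Generation:** Draw $N$ independent candidates from $x^k$ and evaluate each once.
3. **Weight-Update:** Rank the outcomes, breaking ties uniformly at random. Form $\hat x^k$ by giving mass $\pi_r$ to the $r$-th best candidate.
4. **Smoothing:** Set $x^{k+1}=(1-\gamma_k)x^k+\gamma_k\big((1-\lambda_k)\hat x^k+\lambda_k\mathsf u\big)$ and return to step 2.

A candidate whose outcome has rank $u$ against $\nu_{x^k}$ is beaten by each other candidate independently with probability $u$. Write $\mathbb E_k$ for expectation given the past. Then $\mathbb E_k\hat x^k_j=x^k_jf_j(x^k)$, where the scores are computed from
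$$g_N(u)=N\sum_{r=1}^N\pi_r\binom{N-1}{r-1}u^{r-1}(1-u)^{N-r},\qquad w_N(u)=\int_0^ug_N .$$
The mean dynamics are thus (3) for the optimal-seeking function $w_N$.

The Bernstein coefficients of $g_N''$ are positive multiples of the second differences of $(\pi_r)$. Hence $w_N$ is prudent whenever $w$ is prudent, $N\ge3$ and $\pi_r=w(r/N)-w((r-1)/N)$.

The CE method with $m<N$ elite samples has $\pi_r=1/m$ for $r\le m$. Here $g_N'$ is a negative multiple of $u^{m-1}(1-u)^{N-1-m}$. By Theorem 9, its mean dynamics converge on every finite problem if and only if $m=1$ and $N\ge3$.

**Theorem 10** Suppose that $w_N$ is prudent, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. For any outcome laws, $x^k$ converges almost surely to an optimal measure for $w_N$. If a dominant solution exists, the limit is carried by $\mathcal X^*$.

*Proof.* Fix $j$ and drop the index $k$. Write $x_j^{k+1}/x_j=1+a+b$, where
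$$a=\gamma\big((1-\lambda)\hat x_j/x_j-1\big)\ge-\tfrac12,\qquad b=3N\gamma^2/x_j .$$
The initialization, step 4 and the monotonicity of the steps give $b\le1$. Since $\hat x_j\le1$ and $f_j\le N$, we have $\mathbb E_ka\le1$ and $\mathbb E_ka^2\le\gamma^2(N/x_j+1)$. Moreover,
$$\log(1+a+b)\ge\log(1+a)+\frac b{1+a+b}\ge a-a^2+\frac b{1+a+b}.$$
By Jensen's inequality, the last term has conditional mean at least $b/3=N\gamma^2/x_j$. This cancels the unbounded part of $\mathbb E_ka^2$. With $C=3N^2M+1$, we obtain
$$\mathbb E_k\log(x_j^{k+1}/x_j^k)\ge\gamma_k\big(f_j(x^k)-1\big)-C\gamma_k^2 .$$
For every $p\in\mathcal E$, it follows that
$$\mathbb E_k\,\mathrm{KL}(p\|x^{k+1})\le\mathrm{KL}(p\|x^k)-\gamma_k\Gamma(x^k)+C\gamma_k^2 .$$

We apply the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E_kV_{k+1}\le V_k-W_k+c_k$ with $\sum c_k<\infty$, then almost surely $V_k$ converges and $\sum W_k<\infty$. Thus, almost surely, $\liminf_k\Gamma(x^k)=0$ and $\mathrm{KL}(p\|x^k)$ converges for each of the finitely many vertices $p$ of $\mathcal E$. Since $\sum_jp_j\log x_j^k$ is linear in $p$, it then converges for all $p\in\mathcal E$ simultaneously.

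By Theorem 4 and the continuity of $\Gamma$, some subsequence of $x^k$ converges to a point $p\in\mathcal E$. Along it $\mathrm{KL}(p\|x^k)\to0$. The same then holds along the whole sequence, so $x^k\to p$. The last claim follows from Theorem 2. ∎

## 6 CONCLUSION

For deterministic objectives, strict concavity of the weighting function makes the optimal measures of CWO asymptotically stable. We have shown that this extends to all regular problems with random outcomes exactly when the derivative of the weighting function is strictly convex. The same condition on the finite-sample weighting function gives almost sure convergence of a sampled algorithm on finite spaces. The optimality obtained is rank-based, and the non-convergence result concerns the mean dynamics. We have not treated projection onto a parametric family, which large combinatorial problems require.
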